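# Minimax Meta-Regret for Online Control of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the optimal meta-regret of a controller that faces $N$ control tasks in succession. A task consists of $T$ steps of a known linear system under adversarial disturbances and convex costs. The guarantee of Muthirayan, Kalathil and Khargonekar for this problem is at best of order $(D^*+D/\sqrt N)\sqrt T\log^3T$, where $D$ is the size of the policy class and $D^*$ is the diameter of the set of task optima. We obtain $\mathcal O((\Psi+D/N)\sqrt T)$, up to the usual truncation term. Here $\Psi$ is a sorted-$\ell_1$ norm of the deviations of the task optima from a common center. The algorithm needs no information about task similarity and tolerates outlying tasks. We prove a matching lower bound for every profile of deviations. We also give a first-order variant that competes with all sequences of comparators, with $D/\sqrt N$ in place of $D/N$, and show that this change is unavoidable.

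## I. Introduction

A learner that meets many related tasks should solve the later ones more cheaply than the first. Online meta-learning measures this benefit by the *meta-regret*, the regret per task against a comparator chosen separately for each task. In online convex optimization (OCO), the meta-regret is small when the task optima are close together [3]–[5]. Online control [2] adds a state, through which each decision affects later costs.

Muthirayan, Kalathil and Khargonekar [1] brought the two subjects together. Given a guess $\epsilon<D^*$, their Theorem 3 bounds the meta-regret by

$$
\Big(\mathcal O\Big(\frac{\log N}{D^*N}+\frac{D^2}{\epsilon N}\Big)+\frac{\overline D}{2}+D^*+o_T(1)\Big)\widetilde G\sqrt T. \tag{1}
$$

Here $\overline D\le D^*$ is the standard deviation of the task optima, and $\widetilde G=\Theta(\log^3T)$ for fixed system constants. The bracket in (1) is at least of order $D/\sqrt N$, however similar the tasks are. A single outlying task can make it of order $D$. It is therefore natural to ask which measure of similarity governs the problem, and how quickly similarity can be exploited.

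**Our contributions:** We answer both questions.

1. We prove the bound $\Gamma\sqrt T(2D/N+22\Psi)$, where $\Gamma$ does not depend on $T$, $N$ or the controller memory (Theorem 1).
2. With gradient steps alone, we prove the bound $\Gamma\sqrt T(4D/\sqrt N+3\Psi)$ simultaneously for all comparator sequences (Theorem 2).
3. Against disturbance-action policies, both bounds are optimal up to universal constants, including their dependence on the stability margin. Against linear feedback, the first is optimal for fixed system constants (Theorem 3).
4. If it is only known that $D^*\le V$, the minimax rate with sufficient memory is $(D/N+V\sqrt{\log(eD/V)})\sqrt T$ (Corollary 1). In particular, the logarithm is necessary.

**Related Works:**

*Online Meta-Learning:* The following results concern OCO without dynamics. Khodak, Balcan and Talwalkar [3] prove a lower bound of order $D^*\sqrt T$. In [4] they adapt to unknown similarity and obtain $\widetilde{\mathcal O}(\overline D+\min\{(1+1/\overline D)N^{-1/2},N^{-1/4}\})\sqrt T$. Restarting from the previous optimum and tuning coordinates separately also appear in [4].

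The closest algorithm to ours is that of Denevi, Stamos and Pontil [5], who center a parameter-free learner at a learned bias. Their within-task scale parameter is fixed in advance. Their bound consists of a fixed charge per task, a mean deviation with horizon-dependent logarithmic weights, and a term $\widetilde{\mathcal O}(\sqrt{T/N})$. We learn the scale across tasks, and this produces the sorted norm. Without dynamics, the proof of Theorem 1 gives $\mathcal O((\Psi+D/N)\sqrt T)$ with $\Psi\le\sqrt2\,\overline D$, which improves the order of these bounds on bounded Euclidean domains.

*Online Control:* We use the policies of [2] and the reduction from memory to movement costs of [6]. For one task, Kumar, Dean and Kleinberg [7] removed the $\log T$ factors of [2]. Xu [8] treats general policy classes and improves the dependence on the stability margin when recovery costs are bounded. These works do not learn across tasks, and we claim no new single-task upper bound.

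*Parameter-Free Learning:* Our inner loop combines three known ideas: the Gaussian potential of McMahan and Orabona [9], the rescaling by which Zhang, Cutkosky and Paschalidis [10] pay for movement (see also [11]), and Cutkosky's treatment of constraints [12]. Logarithmic lower bounds for a single unconstrained task go back to [13]. The sorted norm is the SLOPE norm of sparse regression [14]. To our knowledge, its role in meta-learning and Theorems 1–3 are new.

**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Logarithms are natural. For $r\in\mathbb R_+^N$, $\bar r$ is the mean of the entries and $r_{(j)}$ is the $j$th largest entry.

## II. Problem Setting

We use the model of [1]. In task $i\le N$,

$$
x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}+w_{i,t},\qquad 1\le t\le T,
$$

where $x_{i,t}\in\mathbb R^n$, $u_{i,t}\in\mathbb R^m$ and $x_{i,1}=0$. Signals with time index $t\le0$ are zero. The controller knows $(A_i,B_i)$. After choosing $u_{i,t}$, it observes the cost function $c_{i,t}$ and the next state, and hence $w_{i,t}$. A policy $\pi$ has cost $J_i(\pi)=\sum_tc_{i,t}(x^\pi_{i,t},u^\pi_{i,t})$.

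Let $0<\gamma<1$. As in [2], a gain $K$ is $(\kappa,\gamma)$-*strongly stable* if $A_i-B_iK=PQP^{-1}$, where $\|Q\|_{\rm op}\le1-\gamma$ and $K,P,P^{-1}$ have operator norm at most $\kappa$. Let $\Pi_i$ be the class of policies $u=-Kx$ with such a gain. One such gain $K_i$ is given.

A meta-policy chooses the policy $\pi_i$ for task $i$ from the data of earlier tasks. Its **meta-regret** is

$$
R_N^{\rm meta}=\frac1N\sum_{i=1}^N\big(J_i(\pi_i)-J_i^*\big),\qquad J_i^*=\min_{\pi\in\Pi_i}J_i(\pi).
$$

Fix a design parameter $\rho\ge2\kappa^3$.

**Assumption 1 (System Model).** $\|B_i\|_{\rm op}\le\kappa_B$ and $\|w_{i,t}\|\le\kappa_w$.

Put $b=1+\sqrt2\kappa^3\kappa_B/\gamma$ and $S=\kappa_w(\sqrt2\kappa^3+b\rho)/\gamma$.

**Assumption 2 (Cost Functions).** Each $c_{i,t}$ is convex. Its subgradients on the ball $\|(x,u)\|\le S$ have norm at most $L$.

The assumptions of [1], with their gradient constant $G$, imply these with $L=\sqrt2GS$. Our bounds involve the constant

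$$
\Gamma=4Lb\kappa_w/\sqrt\gamma .
$$

## III. Review: Disturbance-Action Policies

We omit the task index from signals and costs in this section. A disturbance-action controller [2] with memory $H\ge1$ plays

$$
u_t=-K_ix_t+\sum_{k=1}^HM_t^{[k]}w_{t-k}. \tag{2}
$$

We call $k$ the *lag*. The parameter $M_t$ lies in $\mathcal M=\prod_{k\le H}\mathcal M_k$, where

$$
\mathcal M_k=\{X\in\mathbb R^{m\times n}:\|X\|_{\rm op}\le\rho(1-\gamma)^{k-1}\}.
$$

Let $D_k=2\rho\sqrt{\min(m,n)}(1-\gamma)^{k-1}$ be the Frobenius diameter of $\mathcal M_k$, and let $D=\sum_kD_k$. The domain in [1] corresponds to $\rho=\kappa^3\kappa_B(1-\gamma)$, with the bound $\kappa_B$ enlarged if necessary so that $\rho\ge2\kappa^3$. Our $D$ is then at most twice theirs.

Let $z_t(M)$ be the state-input pair generated by the constant parameter $M$. It is affine in $M$, so $f_t(M)=c_t(z_t(M))$ is convex. Write $J_i(M)=\sum_tf_t(M)$, let $M_i^\star$ minimize $J_i$ over $\mathcal M$, and put

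$$
R_N^{\mathcal M}=\frac1N\sum_i\big(J_i(\pi_i)-J_i(M_i^\star)\big),\qquad \delta_H=3LST(1-\gamma)^H .
$$

For the memory used in [1], $\delta_H=\mathcal O(1)$, and a term of this kind also occurs in [1, Lemma 1]. For $H\ge\gamma^{-1}\log(NT)$, we have $\delta_H\le3LS/N$.

Let $g_t^{[k]}$ be the $k$th block of a subgradient of $f_t$ at $M_t$, divided by $Lb\kappa_w$. The next lemma is standard in substance [2], [6], [7] and is proved in Appendix A.

**Lemma 1.** *(i) Let $\pi$ play (2) with $M_1,\dots,M_T\in\mathcal M$. Then $\|g_t^{[k]}\|\le1$, and for every $U\in\mathcal M$,*

$$
J_i(\pi)-J_i(U)\le Lb\kappa_w\sum_k\Big[\sum_t\langle g_t^{[k]},M_t^{[k]}-U^{[k]}\rangle+\frac1\gamma\sum_{t<T}\|M_{t+1}^{[k]}-M_t^{[k]}\|\Big].
$$

*(ii) For $K\in\Pi_i$, the parameter $M_i(K)$ with blocks $(K_i-K)(A_i-B_iK)^{k-1}$ lies in $\mathcal M$, and $J_i(M_i(K))\le J_i(K)+\delta_H/3$.*

*(iii) We have $J_i(M_i^\star)\le J_i^*+\delta_H$. This also holds if $M_i^\star$ is defined, as in [1], by minimizing the idealized cost in which the state at time $t-H$ is reset to zero.*

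## IV. Meta-Learning Online Control Algorithms

We first define the measure of similarity. For $r\in\mathbb R_+^N$ and $U_1,\dots,U_N\in\mathcal M$, let

$$
\Lambda(r)=\frac1N\sum_{j=1}^Nr_{(j)}\sqrt{\log\frac{eN}j},\qquad
\Psi(U_{1:N})=\sum_{k=1}^H\min_{X\in\mathcal M_k}\Lambda\Big(\big(\|U_i^{[k]}-X\|\big)_{i\le N}\Big).
$$

We abbreviate $\Psi=\Psi(M^\star_{1:N})$. By the rearrangement inequality, $\Lambda(r)$ is the maximum of the weighted sum over all orderings of $r$. It is therefore monotone and subadditive. Moreover, for $r\ne0$,

$$
\bar r\le\Lambda(r)\le\Big(\frac2N\sum_ir_i^2\Big)^{1/2},\qquad
\sum_ir_i\sqrt{\log(1+\sqrt2\,r_i/\bar r)}\le N\Lambda(r). \tag{3}
$$

The upper bound on $\Lambda$ follows from Cauchy–Schwarz and $N!\ge(N/e)^N$. The last inequality follows from $r_{(j)}\le N\bar r/j$ and $1+\sqrt2<e$.

Both of our algorithms have two loops. For each lag, the outer loop supplies a center $\mu$ and a scale $\epsilon$. The inner loop then pays about $\sqrt T\big(\epsilon+d\sqrt{\log(1+d/\epsilon)}\big)$ against a comparator at distance $d$ from $\mu$. Gradient descent would pay $\sqrt T(\epsilon+d^2/\epsilon)$, which is much larger when $\epsilon$ underestimates $d$. Define

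$$
\phi(\theta,v)=v^{-1/2}e^{\|\theta\|^2/(2v)},\qquad v_t=\frac{T+t}{2T},\qquad \sigma=4\sqrt{T/\gamma}.
$$

> **Algorithm 1: Inner loop.** One copy runs for each lag $k$.
>
> *Input:* $\mu\in\mathcal M_k$ and $\epsilon>0$. Set $\theta_0=0$. For $t=1,\dots,T$:
>
> 1. Set $y_t=\epsilon\nabla_\theta\phi(\theta_{t-1},v_{t-1})$ and $M_t^{[k]}=\mathrm{Proj}_{\mathcal M_k}(\mu+y_t)$.
> 2. After the input (2) is applied, compute $g_t=g_t^{[k]}$.
> 3. Let $p_t$ be the unit vector along $\mu+y_t-M_t^{[k]}$, or zero if this vanishes. Set $\tilde g_t=g_t-\min\{0,\langle g_t,p_t\rangle\}p_t$.
> 4. Set $\theta_t=\theta_{t-1}-\tilde g_t/\sigma$.
>
> *Output:* $\Theta=\theta_T$.

### A. Algorithm with Hindsight Optimization

The first outer loop centers each task at the previous optimum. It sets the scale from the distances observed since the last power of two.

> **Algorithm 2.** Set $U_0=0$. For $i=1,2,\dots$:
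>
> 1. Let $p$ be the power of two with $p\le i<2p$. For each $k$, set
> $$\mu_i^{[k]}=U_{i-1}^{[k]},\qquad \epsilon_i^{[k]}=\frac{D_k}{p^2}+\frac1p\sum_{j=p}^{i-1}\|U_j^{[k]}-U_{j-1}^{[k]}\|.$$
> 2. Run Algorithm 1 on task $i$.
> 3. Select $U_i\in\mathcal M$, by default $U_i=M_i^\star$.

**Theorem 1.** *Under Assumptions 1–2, Algorithm 2 with any selection rule satisfies, for every $N$,*

$$
\frac1N\sum_{i=1}^N\big(J_i(\pi_i)-J_i(U_i)\big)\le\Gamma\sqrt T\Big(\frac{2D}N+22\,\Psi(U_{1:N})\Big).
$$

*In particular, with either definition of $M_i^\star$ in Lemma 1(iii), the default rule gives*

$$
R_N^{\rm meta}\le\Gamma\sqrt T\Big(\frac{2D}N+22\,\Psi\Big)+\delta_H .
$$

**Remark 1 (Comparison with [1]).** Let $\overline D^2=\frac1N\sum_i\|M_i^\star-\frac1N\sum_jM_j^\star\|^2$ and $D^*=\max_{i,j}\|M_i^\star-M_j^\star\|$. By (3) and Cauchy–Schwarz, $\Psi\le\sqrt{2H}\,\overline D$. With the memory of [1] and fixed system constants, the meta-regret is thus

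$$
\mathcal O\big((D/N+\overline D\sqrt{\log T})\sqrt T+1\big).
$$

Compared with (1), the guess $\epsilon$, the diameter $D^*$ and the factor $1/D^*$ have disappeared.

**Remark 2 (Outliers).** Suppose all but $s\ge1$ tasks share one optimum. Then $\Psi\le D\frac sN\sqrt{\log(e^2N/s)}$. For fixed $\gamma$ and $s\le N/2$, the same sequence can have $D^*$ of order $D$ and $\overline D$ of order $D\sqrt{s/N}$.

### B. Algorithm without Hindsight Optimization

Exact minimizers can be far apart even when one parameter is nearly optimal for every task. The second outer loop handles this case.

> **Algorithm 3.** For each lag $k$, start from $\mu_1=0$ and $\beta_1=0$. For $i=1,2,\dots$:
>
> 1. Set $\eta_i=D_k/\sqrt i$ and $\epsilon_i=\beta_i+\eta_i$.
> 2. Run Algorithm 1 on task $i$. Let $\Theta_i$ be its output and put $h_i=e^{\|\Theta_i\|^2/4}-\sqrt2$.
> 3. Set $\mu_{i+1}=\mathrm{Proj}_{\mathcal M_k}(\mu_i+\eta_i\Theta_i)$ and $\beta_{i+1}=\mathrm{Proj}_{[0,D_k]}(\beta_i+\eta_ih_i)$.

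**Theorem 2.** *Under Assumptions 1–2, Algorithm 3 satisfies, for every $N$ and simultaneously for all $U_1,\dots,U_N\in\mathcal M$,*

$$
\frac1N\sum_{i=1}^N\big(J_i(\pi_i)-J_i(U_i)\big)\le\Gamma\sqrt T\Big(\frac{4D}{\sqrt N}+3\,\Psi(U_{1:N})\Big).
$$

**Remark 3 (Similar gains).** Let $K_i^\star$ be optimal in $\Pi_i$. Suppose that $K_i-K_i^\star$ and $A_i-B_iK_i^\star$ are each within distance $r_i$ of their values in a reference task $l$. Telescoping the matrix powers shows that the $k$th blocks of $M_i(K_i^\star)$ and $M_l(K_l^\star)$ differ by at most

$$
r_i\big[\kappa^2(1-\gamma)^{k-1}+2\kappa^5(k-1)(1-\gamma)^{k-2}\big].
$$

Summing over $k$ and using Lemma 1(ii), we get

$$
R_N^{\rm meta}\le\Gamma\sqrt T\big(4D/\sqrt N+9\kappa^5\gamma^{-2}\Lambda(r)\big)+\delta_H.
$$

The algorithm never solves the nonconvex problem that defines $K_i^\star$.

### C. Optimality

A *profile* is an array $r=(r_{k,j})$ with $D_k\ge r_{k,1}\ge\dots\ge r_{k,N}\ge0$ for each $k\le H$. Let $\mathcal C(r)$ be the set of task sequences satisfying Assumptions 1–2 and the following two conditions:

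- each $M_i^\star$ is unique;
- for some $X\in\mathcal M$ and all $k,j$, the $j$th largest of the $N$ distances $\|M_i^{\star[k]}-X^{[k]}\|$ is at most $r_{k,j}$.

On this set, $\Psi\le\Psi_r:=\sum_k\Lambda(r_{k,\cdot})$. Put $\varrho=\max\{1,\sum_kr_{k,1}\}$, and note that $\varrho\le D$.

**Theorem 3.** *Let $\gamma\le1/4$, $(n,m,\kappa,\kappa_B,\kappa_w,L)=(3,1,4,1,2,4)$ and $T\ge16(H+\gamma^{-1}\log(eN))$. There is a universal $c>0$ such that every meta-policy, possibly randomized and not necessarily of the form (2), satisfies the following for every profile $r$:*

$$
\text{(a)}\quad\sup_{\mathcal C(r)}\mathbb E R_N^{\mathcal M}\ge c\,\Gamma\sqrt T\Big(\frac DN+\Psi_r\Big),
$$

$$
\text{(b)}\quad\sup_{\mathcal C(r)}\mathbb E R_N^{\rm meta}\ge c\,\Gamma\sqrt T\Big(\frac1N+\frac{\Psi_r}{\varrho}\Big).
$$

*(c) For some task sequence and a single $U\in\mathcal M$, we have $\mathbb E\frac1N\sum_i(J_i(\pi_i)-J_i(U))\ge c\,\Gamma D\sqrt{T/N}$.*

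*In all three cases the hard sequences are fixed in advance and use one system for all tasks.*

Part (a) matches Theorem 1, and parts (a) and (c) match the two terms of Theorem 2. For fixed $\gamma$ and $\rho$, we have $D\le2\rho/\gamma$, so (b) has the same order as (a).

**Corollary 1.** *Let $0<V\le D$. Under Assumptions 1–2, if $\overline D\le V$, then Algorithm 2 satisfies*

$$
R_N^{\rm meta}\le\Gamma\sqrt T\Big(\frac{2D}N+63\,V\sqrt{\min\{H,\gamma^{-1}\log(eD/V)\}}\Big)+\delta_H .
$$

*In the setting of Theorem 3, fix $\gamma$ and $\rho$, and let $H\ge\gamma^{-1}\log(NT)$. Then the minimax meta-regret, under either constraint $D^*\le V$ or $\overline D\le V$, is*

$$
\Theta\Big(\sqrt T\Big(\frac DN+V\sqrt{\min\{H,\log(eD/V)\}}\Big)\Big).
$$

**Remark 4 (Achievability by meta-learning).** Unrelated tasks have minimax rate $\Theta(D\sqrt T)$. Thus, for large $N$ and $H$, the best possible gain from the constraint $D^*\le V$ is of order $(D/V)/\sqrt{\log(eD/V)}$. The factor $D/D^*$ in [1] compares two upper bounds that both contain $\widetilde G$. Appendix C extends the lower bound to the growth condition and the idealized minimizers used in [1].

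## V. Regret Analysis

We start with the guarantee for one task, which is proved in Appendix B.

**Lemma 2.** *For every $U_i\in\mathcal M$, Algorithm 1 satisfies $J_i(\pi_i)-J_i(U_i)\le\Gamma\sqrt T\sum_k\mathcal L_i^{[k]}$, where, with the lag suppressed,*

$$
\mathcal L_i=\epsilon_i\big(\sqrt2-e^{\|\Theta_i\|^2/2}\big)+\langle\Theta_i,U_i-\mu_i\rangle .
$$

We also use the following inequality, valid for $d,z\ge0$ and $\epsilon>0$:

$$
dz-\epsilon(e^{z^2/2}-1)\le d\sqrt{2\log(1+d/\epsilon)}. \tag{4}
$$

It is clear for $z\le z_0:=\sqrt{2\log(1+d/\epsilon)}$. For $z\ge z_0$, the bound $z\ge1-e^{-z^2/2}$ shows that the derivative of the left side is at most $d-\epsilon(e^{z^2/2}-1)\le0$.

In the next two proofs we fix a lag $k$, suppress it, and write $\Delta=D_k$.

### A. Proof of Theorem 1

Let $d_i=\|U_i-U_{i-1}\|\le\Delta$. By (4),

$$
\mathcal L_i\le(\sqrt2-1)\epsilon_i+\sqrt2\,a_i,\qquad a_i:=d_i\sqrt{\log(1+d_i/\epsilon_i)}.
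$$

Since $\epsilon_1=\Delta$ and $d_1\le\Delta/2$, we get $\mathcal L_1\le\Delta$. For the remaining tasks, put $d=(0,d_2,\dots,d_N)$.

Divide these tasks into epochs $[p,2p)\cap[2,N]$, where $p=2,4,\dots$. Within an epoch, let $s_i=\sum_{j=p}^id_j$ and $s_{p-1}=0$. Then $\epsilon_i=\Delta/p^2+s_{i-1}/p$. An epoch has at most $p$ tasks, so

$$
\sum_{i\ge2}\epsilon_i\le\Delta+N\bar d. \tag{5}
$$

To bound $\sum_{i\ge2}a_i$, we may assume $\bar d>0$ and ignore indices with $d_i=0$. Call $i$ a *jump* if $d_i>s_{i-1}$.

*Jumps.* Let $i'$ be the last jump of an epoch. The distances $d_i$ at the jumps of this epoch sum to at most $s_{i'}\le2d_{i'}$. Since $d_i/\epsilon_i\le p^2$, these jumps contribute at most $2d_{i'}\sqrt{\log(1+p^2)}$.

For the $j$th epoch counted from the end, $p\le N/2^{j-1}\le N/j$. Hence $\log(1+p^2)\le2\log(eN/j)$. The last jumps of different epochs are distinct tasks. By rearrangement, all jumps together contribute at most $2\sqrt2N\Lambda(d)$.

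*Other indices.* Here $s_i\le2s_{i-1}$, so $\epsilon_i\ge s_i/(2p)$ and

$$
1+d_i/\epsilon_i\le(1+d_i/\bar d)\max\{1,2p\bar d/s_i\}.
$$

With $\log_+=\max\{0,\log\}$, it follows that

$$
a_i\le d_i\sqrt{\log(1+d_i/\bar d)}+d_i\sqrt{\log_+(2p\bar d/s_i)}.
$$

The first terms sum to at most $N\Lambda(d)$ by (3). Since $d_i=s_i-s_{i-1}$, the second terms of one epoch form a lower Riemann sum of a nonincreasing function. They sum to at most

$$
\int_0^{2p\bar d}\sqrt{\log(2p\bar d/s)}\,ds=\sqrt\pi\,p\bar d .
$$

The values of $p$ sum to at most $2N$, and $\bar d\le\Lambda(d)$.

Combining the two cases gives $\sum_{i\ge2}a_i\le(2\sqrt2+1+2\sqrt\pi)N\Lambda(d)$. Together with (5), this yields

$$
\sum_{i=1}^N\mathcal L_i\le2\Delta+11N\Lambda(d).
$$

Finally, take any $X\in\mathcal M_k$ and put $r_i=\|U_i-X\|$. Then $d_i\le r_i+r_{i-1}$ for $i\ge2$, so $\Lambda(d)\le2\Lambda(r)$. Minimize over $X$, sum over the lags, and apply Lemma 2. The second claim follows from Lemma 1(iii). ∎

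### B. Proof of Theorem 2

Fix $X\in\mathcal M_k$. Put $r_i=\|U_i-X\|$ and $E_i=e^{\|\Theta_i\|^2/2}\ge1$. Then $\|\Theta_i\|^2\le E_i$ and $h_i^2=(\sqrt{E_i}-\sqrt2)^2\le E_i$.

The pair $(\mu_i,\beta_i)$ follows projected gradient ascent on $\mathcal M_k\times[0,\Delta]$ with gradients $(\Theta_i,h_i)$. This set has squared diameter $2\Delta^2$ and contains $(X,\bar r)$. The standard bound for nonincreasing step sizes [15] gives

$$
\begin{aligned}
\sum_i\big[\langle\Theta_i,X-\mu_i\rangle+h_i(\bar r-\beta_i)\big]
&\le\frac{2\Delta^2}{2\eta_N}+\sum_i\frac{\eta_i}2\big(\|\Theta_i\|^2+h_i^2\big)\\
&\le\Delta\sqrt N+\sum_i\eta_iE_i .
\end{aligned}\tag{6}
$$

Since $\sqrt2-E_i\le-h_i$,

$$
\mathcal L_i\le-\beta_ih_i+\eta_i(\sqrt2-E_i)+\langle\Theta_i,X-\mu_i\rangle+r_i\|\Theta_i\|.
$$

Sum over $i$ and use (6). The terms $\eta_iE_i$ cancel, which is the reason for adding $\eta_i$ to the scale. As $\sum_i\eta_i\le2\Delta\sqrt N$, we obtain

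$$
\sum_i\mathcal L_i\le(1+2\sqrt2)\Delta\sqrt N+\sum_i\big(r_i\|\Theta_i\|-\bar rh_i\big).
$$

If $\bar r=0$, the last sum vanishes. Otherwise, apply (4) with $(d,z,\epsilon)=(\sqrt2r_i,\|\Theta_i\|/\sqrt2,\bar r)$. The last sum is then at most

$$
(\sqrt2-1)N\bar r+2\sum_ir_i\sqrt{\log(1+\sqrt2r_i/\bar r)}\le3N\Lambda(r),
$$

by (3). Minimize over $X$, sum over the lags, and apply Lemma 2. ∎

### C. Proof of Theorem 3

It suffices to give finitely supported distributions of task sequences on which every deterministic meta-policy has the stated expected regret.

Each task begins with blocks of random signs, as in lower bounds for learning with memory [7]. Its remaining costs force the optimum to equal a target chosen after the signs are drawn. We then give the largest permitted deviations to the tasks with the largest sign sums.

*Step 1: The system.* Index the state coordinates by $0,1,2$, with basis vectors $\mathbf e_0,\mathbf e_1,\mathbf e_2$. Put

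$$
a=1-2\gamma,\qquad F=\begin{pmatrix}a&0\\ \gamma&a\end{pmatrix},\qquad A=\operatorname{diag}(0,F),\qquad B=\mathbf e_1,\qquad K_i=0 .
$$

Then $\|A\|_{\rm op}\le1-\gamma$. For $|s|\le1$, the policy $u=sx^{(0)}$ has closed-loop matrix $PAP^{-1}$, where

$$
P=\begin{pmatrix}1&0\\-sF^{-1}(1,0)^\top&I\end{pmatrix}.
$$

Since $\|F^{-1}(1,0)^\top\|\le\sqrt5$, both $P$ and $P^{-1}$ have operator norm at most $4$. Thus this policy belongs to $\Pi_i$. Note also that $\Gamma$ is at most a universal multiple of $\gamma^{-3/2}$.

*Step 2: The disturbance.* We remove all transients by Posicast input shaping [16]. Let $\tau=\lfloor1/\gamma\rfloor$, $q=a^\tau<1/4$ and $\bar\omega=(1-q)^2$. Set $w_t=\omega_t\mathbf e_0$, where

$$
\omega(z):=\sum_t\omega_tz^t=\frac{z(1-qz^\tau)^2}{1-z}.
$$

Thus $\omega_t$ takes the successive values $1$, $1-2q$ and $\bar\omega$.

For a constant parameter $M$, put $m(z)=\sum_kM^{[k]}\mathbf e_0z^k$ and $s(M)=m(1)$. The generating functions of $x^{(1)}$ and $x^{(2)}$ are

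$$
\frac{z\,m(z)\omega(z)}{1-az}\qquad\text{and}\qquad\frac{\gamma z^2m(z)\omega(z)}{(1-az)^2}.
$$

Because $1-az$ divides $1-qz^\tau$, each is a polynomial of degree at most $H+2\tau+1$ divided by $1-z$. Hence, for $t>H+2\tau$,

$$
(x_t^{(1)},x_t^{(2)})=\chi\,s(M)\,(2,1),\qquad \chi=\bar\omega/(4\gamma). \tag{7}
$$

*Step 3: A task with a prescribed optimum.* Let $\nu=\lfloor T/(6\tau)\rfloor$, so that $\nu\ge\gamma T/12\ge\log(eN)$. Draw independent uniform signs $\xi_1,\dots,\xi_\nu$ with sum $Z$. Let the target $U\in\mathcal M$ depend on these signs, on earlier tasks and on auxiliary randomness. For a small $\zeta\in(0,1]$, the task has four phases.

1. For $2H+2\tau$ steps, the cost is zero.
2. There follow $\nu$ blocks of $\tau$ steps. In block $l$, the cost is $-\xi_lx^{(2)}+|x^{(1)}-2x^{(2)}|$.
3. For $2\nu\tau$ steps, the cost is $|x^{(2)}-\chi s(U)|$.
4. There follow three windows of $H+1$ steps, indexed by $l=0,1,2$. At the first step of window $l$, the pulse $\mathbf e_l$ is added to $w_t$. The cost is $\zeta|u-\sum_kU^{[k]}w_{t-k}|$.

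The phases take $5H+3+2\tau+3\nu\tau\le T$ steps, and all later costs are zero. Assumptions 1–2 hold.

By (7), a constant parameter $M$ pays

$$
\chi\tau\big(-Zs(M)+2\nu|s(M)-s(U)|\big)
$$

in phases 2 and 3. Since $|Z|\le\nu$, this is minimized exactly when $s(M)=s(U)$. Given that equality, the cost $k$ steps after the pulse $\mathbf e_l$ is $\zeta|(M^{[k]}-U^{[k]})\mathbf e_l|$. So $U$ is the unique minimizer, and its cost is $-\chi\tau Zs(U)$.

Now consider any controller. In phase 2,

$$
x^{(2)}_{t+1}-x^{(2)}_t=\gamma(x^{(1)}_t-2x^{(2)}_t).
$$

As $\gamma\tau\le1$, the penalty $|x^{(1)}-2x^{(2)}|$ covers any gain from moving $x^{(2)}$ within a block. If block $l$ starts at time $t_l$, its total cost is therefore at least $-\tau\xi_lx^{(2)}_{t_l}$. This has mean zero, because $\xi_l$ is independent of everything revealed before $t_l$. All other costs are nonnegative. With fresh signs in each task, we conclude that

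$$
\mathbb E\sum_i\big(J_i(\pi_i)-J_i(U_i)\big)\ge\chi\tau\,\mathbb E\sum_iZ_is(U_i),\qquad \chi\tau\ge\frac1{10\gamma^2}. \tag{8}
$$

If $|s(U)|\le1$, the linear policy $u=s(U)x^{(0)}$ lies in $\Pi_i$. It coincides with the constant parameter $(s(U)\mathbf e_0^\top,0,\dots,0)$, so it has the same cost as $U$ outside phase 4. For such targets, (8) also bounds $N\,\mathbb ER_N^{\rm meta}$ from below, up to an error that vanishes as $\zeta\to0$.

*Step 4: Assigning the deviations.* We first show that, for integers $1\le h\le\nu$,

$$
\Pr\big(Z\ge\sqrt{\nu h/8}\big)\ge\tfrac12(3/32)^h\ge e^{-4h}. \tag{9}
$$

Split the signs into $h$ groups of size $g=\lfloor\nu/h\rfloor\ge\nu/(2h)$ and a remainder. A group sum has second moment $g$ and fourth moment at most $3g^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt g/2$ with probability at least $3/32$. The remainder is nonnegative with probability at least $1/2$. Independence gives (9).

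For $j\le N$, put $h_j=\lceil\frac14\log(eN/j)\rceil\le\nu$. By (9), the event $Z\ge\sqrt{\nu h_j/8}$ has probability at least $je^{-5}/N$. Using auxiliary randomness, we can therefore choose disjoint subevents, successively for $j=1,\dots,N$, each of probability $e^{-5}/N$. A task in the $j$th subevent receives the *label* $j$. Labels are independent across tasks, and a task with label $j$ has $Z\ge\sqrt{\nu\log(eN/j)/32}$.

Fix $0<\lambda\le1/2$. If task $i$ is the first to receive label $j$, set $U_i^{[k]}=\lambda r_{k,j}\mathbf e_0^\top$ for every $k$. Set $U_i=0$ for all other tasks. This rule uses no future signs. Each label is used at most once, so the sequence lies in $\mathcal C(r)$ with $X=0$. Each label occurs with probability at least $1-\exp(-e^{-5})\ge e^{-6}$. Hence

$$
\mathbb E\sum_iZ_is(U_i)\ge\lambda e^{-6}\sqrt{\nu/32}\;N\Psi_r. \tag{10}
$$

*Step 5: The unknown center.* For a second distribution, fix $0<\lambda'\le1/2$. Give every task the target $U^{[k]}=\lambda'\operatorname{sign}(Z_1)D_k\mathbf e_0^\top$. This sequence lies in $\mathcal C(r)$ with $X=U$. The sums $Z_2,\dots,Z_N$ are centered and independent of $U$, so

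$$
\mathbb E\sum_iZ_is(U)=\lambda'D\,\mathbb E|Z_1|\ge\lambda'D\sqrt{\nu/3}. \tag{11}
$$

Here we used Hölder's inequality in the form $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$.

Insert the larger of (10) and (11) into (8), and recall that $\nu\ge\gamma T/12$. The choice $\lambda=\lambda'=1/2$ proves (a). The choice $\lambda=1/(2\varrho)$, $\lambda'=1/(2D)$ ensures $|s(U_i)|\le1$ and proves (b) for small $\zeta$.

For (c), omit phases 3 and 4 and take $U^{[k]}=\frac12\operatorname{sign}(\sum_iZ_i)D_k\mathbf e_0^\top$. The controller still has nonnegative expected cost. The expected total cost of $U$ is at most $-\frac12\chi\tau D\sqrt{N\nu/3}$. ∎

### D. Proof of Corollary 1

Let $\overline D_k\le D_k$ be the standard deviation of the blocks $M_i^{\star[k]}$, so that $\sum_k\overline D_k^2\le V^2$. By (3), $\Psi\le\sqrt2\sum_k\overline D_k$. Cauchy–Schwarz bounds this sum by $\sqrt HV$.

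Alternatively, split the sum at $h=\lceil\gamma^{-1}\log(D/V)\rceil$. This gives

$$
\sum_k\overline D_k\le\sqrt h\,V+(1-\gamma)^hD\le2V\sqrt{\gamma^{-1}\log(eD/V)}.
$$

Theorem 1 now gives the upper bound. When $H\ge\gamma^{-1}\log(NT)$, the term $\delta_H\le3LS/N$ is absorbed.

For the lower bound, let $h=\min\{H,\lfloor\log(eD/V)\rfloor\}$. Set $r_{k,j}=\gamma V/(2\sqrt h)$ for $k\le h$ and all $j$, and $r_{k,j}=0$ otherwise. This is a profile, because $D_h\ge\gamma De^{-(h-1)}\ge\gamma V$. Every sequence in $\mathcal C(r)$ has $\overline D\le D^*\le V$. Since $\Psi_r\ge\gamma V\sqrt h/2$, Theorem 3(b) completes the proof. ∎

## VI. Conclusion

In this paper, we showed that the meta-regret of online control is governed by a sorted-$\ell_1$ norm of the task deviations, together with a cost of order $D\sqrt T/N$ for locating their center. One algorithm attains this rate for all profiles without knowing them. The numerical constants were not optimized, and we do not claim optimality in $\kappa$. Against linear feedback, the exact dependence on $\gamma$ remains open for the $1/N$ term and for large deviations. The case of unknown dynamics, raised in [1], is not addressed here.

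## Appendix A: Proof of Lemma 1

Write $\tilde u_t=u_t+K_ix_t$ and $z_t=(x_t,u_t)$. Unrolling the dynamics gives

$$
z_t=\sum_{j\ge1}W_jw_{t-j}+\sum_{j\ge0}C_j\tilde u_{t-j}, \tag{12}
$$

where

$$
W_j=\begin{pmatrix}I\\-K_i\end{pmatrix}(A_i-B_iK_i)^{j-1},\qquad C_0=\begin{pmatrix}0\\I\end{pmatrix},\qquad C_j=W_jB_i\quad(j\ge1).
$$

Strong stability implies $\kappa\ge1$ and $\|W_j\|_{\rm op}\le\sqrt2\kappa^3(1-\gamma)^{j-1}$. Hence $\sum_j\|C_j\|_{\rm op}\le b$ and $\sum_jj\|C_j\|_{\rm op}\le b/\gamma$. Under (2), $\|\tilde u_t\|\le\rho\kappa_w/\gamma$, and so $\|z_t\|\le S$.

*(i)* The $k$th block of a subgradient of $f_t$ is $\sum_jC_j^\top\psi\,w_{t-j-k}^\top$ for some $\psi\in\partial c_t(z_t(M_t))$. Its norm is at most $Lb\kappa_w$. By (12),

$$
c_t(z_t)-f_t(M_t)\le L\kappa_w\sum_{j=1}^{t-1}\|C_j\|_{\rm op}\sum_k\|M^{[k]}_{t-j}-M^{[k]}_t\|.
$$

Expand each difference into $j$ consecutive increments and sum over $t$. Each increment receives total weight at most $L\kappa_w\sum_jj\|C_j\|_{\rm op}\le Lb\kappa_w/\gamma$. Convexity bounds $f_t(M_t)-f_t(U)$ by the linear term in (i).

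*(ii)* Under the gain $K$,

$$
\tilde u_t=\sum_{k\ge1}(K_i-K)(A_i-B_iK)^{k-1}w_{t-k}.
$$

The $k$th coefficient has operator norm at most $2\kappa^3(1-\gamma)^{k-1}$. So $M_i(K)\in\mathcal M$, and this trajectory also stays in the ball of radius $S$. Dropping the lags beyond $H$ changes $z_t$ by at most $b\rho\kappa_w(1-\gamma)^H/\gamma\le S(1-\gamma)^H$. The total cost therefore changes by at most $\delta_H/3$.

*(iii)* For an exact minimizer, apply (ii). The idealized pair of [1] is obtained by deleting the terms $j>H$ from (12). It lies in the same ball and is within $S(1-\gamma)^H$ of $z_t(M)$. Thus the idealized and true total costs differ by at most $\delta_H/3$ throughout $\mathcal M$. Using this twice and (ii) once proves the claim. ∎

## Appendix B: Proof of Lemma 2

Fix a lag and suppress it. By construction, $\|\tilde g_t\|\le\|g_t\|\le1$ and $\langle\tilde g_t,p_t\rangle\ge0$. Also, $\tilde g_t-g_t$ is a nonnegative multiple of $p_t$, and the projection property gives $\langle p_t,M_t-U\rangle\ge0$. Therefore

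$$
\langle g_t,M_t-U\rangle\le\langle\tilde g_t,M_t-U\rangle\le\langle\tilde g_t,\mu+y_t-U\rangle. \tag{13}
$$

Projection is nonexpansive, so $\|M_{t+1}-M_t\|\le\|y_{t+1}-y_t\|$.

Put $\varphi=\phi\cdot(1/v+\|\theta\|^2/v^2)$. Differentiation gives

$$
\partial_v\phi=-\frac\varphi2,\qquad \|\nabla^2_\theta\phi\|_{\rm op}=\varphi,\qquad \|\partial_v\nabla_\theta\phi\|\le\frac{3\|\theta\|}{2v}\varphi .
$$

For $s\in[0,1]$, let

$$
\theta(s)=\theta_{t-1}-s\tilde g_t/\sigma,\qquad v(s)=v_{t-1}+\frac s{2T},\qquad y(s)=\epsilon\nabla_\theta\phi(\theta(s),v(s)).
$$

Then $y(0)=y_t$ and $y(1)=y_{t+1}$. Since $\|\theta(s)\|\le(t-1+s)/\sigma$, we have $\|\theta(s)\|/v(s)\le T/\sigma$. Consequently,

$$
\|y'(s)\|\le\epsilon\varphi\Big(\frac1\sigma+\frac3{4\sigma}\Big)\le\frac{2\epsilon\varphi}\sigma.
$$

Set $Q_t=\frac{2\epsilon}\sigma\int_0^1\varphi\,ds$, so that $\|y(s)-y_t\|\le Q_t$ for all $s$. Writing $\phi_t=\phi(\theta_t,v_t)$ and integrating along the path, we get

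$$
\sigma\epsilon(\phi_t-\phi_{t-1})=-\int_0^1\langle\tilde g_t,y(s)\rangle\,ds-\frac{\sigma^2}{8T}Q_t\le-\langle\tilde g_t,y_t\rangle+Q_t-\frac2\gamma Q_t .
$$

As $\gamma\le1$, this implies

$$
\langle\tilde g_t,y_t\rangle+\gamma^{-1}\|y_{t+1}-y_t\|\le\sigma\epsilon(\phi_{t-1}-\phi_t).
$$

Sum over $t$, using $\phi_0=\sqrt2$, $\phi_T=e^{\|\Theta\|^2/2}$ and $\sum_t\tilde g_t=-\sigma\Theta$. Together with (13), this bounds the bracket in Lemma 1(i) by $\sigma\mathcal L_i$. Finally, $Lb\kappa_w\sigma=\Gamma\sqrt T$. ∎

## Appendix C: The Lower Bound under the Conventions of [1]

For fixed $\gamma$ and $\rho$, Theorem 3(b) keeps its order under the following two changes. So does the lower bound in Corollary 1.

*Idealized minimizers.* Suppose $(1-\gamma)^H\le1/T$, as in [1], and note that $T\ge80$. In phases 2 and 3, the idealized value of $(x^{(1)},x^{(2)})$ is $\chi s(M)(I-F^H)(2,1)^\top$. The idealized $x^{(0)}$ and $u$ equal the true ones. Hence the idealized state satisfies

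$$
x^{(2)}=\alpha\chi s(M),\qquad |x^{(1)}-2x^{(2)}|=\alpha'\chi|s(M)|,
$$

with constants $\alpha\in[0.9,1]$ and $\alpha'\le0.1$.

Replace $s(U)$ by $\alpha s(U)$ in phase 3. Since $\alpha'<\alpha$, the argument of Step 3 shows that $U$ is the unique idealized minimizer. Comparing with the linear policy $u=\alpha s(U)x^{(0)}$ loses only the factor $\alpha$.

*Quadratic growth.* The condition in [1] bounds costs by $\beta R^2$ and gradients by $GR$ whenever $\|x\|,\|u\|\le R$. We read gradients as subgradients. Choose $C=C(\gamma,\rho)$ so that every cost $c_t$ in the construction satisfies $|c_t|\le C-1$ on the ball of radius $S$. In phases 2–4, replace $c_t$ by

$$
\max\big\{0,\;c_t(x,u)+C(2x^{(0)}/\bar\omega-1)\big\}.
$$

This function is convex and $(4+4C)$-Lipschitz, and it vanishes on the ball of radius $1/(4+4C)$. It therefore satisfies the growth condition for all $R>0$, with constants depending only on $\gamma$ and $\rho$.

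In these phases, $x^{(0)}$ is unaffected by the inputs and is at least $\bar\omega$. The true or idealized cost of every comparator thus increases by the same amount, and the controller's cost increases by at least that amount. The minimizers are unchanged and the regret does not decrease.
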